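# The Exact Overshoot of Self-Regulating Random Walks on Expanders, and How to Remove It

Claude

*Autonomous unpublished manuscript*

**Abstract**—The DecAFork algorithm of Egger et al. keeps a population of random walks (RWs) alive on a graph. A node forks a visiting RW with probability $p$ whenever its local estimate of the population is below a threshold. We determine the overshoot after a burst failure on $n$-node random regular graphs and vertex-transitive expanders. Suppose that the threshold corresponds to $Z_*$ RWs and that $K\ge\mathrm{polylog}(n)$ RWs survive. The population then jumps to $(1+o(1))Z_\infty$, where the *logarithmic* mean of $K$ and $Z_\infty$ equals the *arithmetic* mean of $K$ and $Z_*$. The overshoot factor $Z_\infty/Z_*$ is therefore at least $\frac12\log(Z_*/K)$. Lowering $p$, even to $\mathrm{polylog}(n)/n$, does not change this factor, and the terminations of DecAFork+ come too late to reduce the peak. A one-line change removes it: if RWs younger than $n$ steps are not forked, the jump ends at $(1+o(1))Z_*$.

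## I. Introduction

In random-walk learning, a token carries a model through a network, and each visited node updates the model and hands it to a random neighbor. One lost token can end the computation, so several RWs are run, and lost ones are replaced by forking survivors. Egger, Bitar, Ayache, Wachter-Zeh and El Rouayheb [1] posed this control problem under three rules: there is no central entity, RWs do not communicate directly, and forks and terminations are made by the visited node. In their algorithm DecAFork, a node estimates the population from the times at which it last saw each RW, and it forks with probability $p$ if the estimate is low. The variant DecAFork+ also terminates RWs if the estimate is high.

The main hazard is overshoot. Nodes keep forking because they have not yet seen the copies made elsewhere. The safeguards in [1] are terminations and the choice $p=1/Z_0$, where $Z_0$ is the target population. The accompanying guarantee [1, Theorem 4] assumes exponential return and hitting times and bounds the expected population by a sum with exponentially many terms. The dependence on the size of the graph is left open.

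Later work treats nodes that destroy RWs. It uses rules that duplicate [2] or create [3] an RW after a long silence, or do both [4]. Boundedness of the population is shown in [2], [3], and stability conditions for age-based rules are given in [5]. We know of no earlier lower bound on the overshoot of DecAFork. We therefore ask: *how large is the overshoot, how far can the safeguards of [1] reduce it, and can it be avoided with the same estimator?*

*Contributions:* We answer these questions asymptotically on a class of expanders that contains random regular graphs, the main test case of [1]. Exponential return times are derived rather than assumed.

- We find the overshoot of DecAFork up to a factor $1+o(1)$ (Theorem 1). It can reach $\frac12Z_0\log Z_0$, and it is independent of $p$ over nearly the whole range $1/n<p\le1/Z_0$.
- We show that DecAFork+ reaches the same population (Corollary 1).
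- We give a variant, MatureFork, that uses no additional information and has vanishing relative overshoot (Theorem 2).
- We show that for $Z_0=o(\log n)$, DecAFork creates $n^{1-o(1)}$ RWs in expectation even without failures (Proposition 1).

The proof rests on an approximately conserved quantity. For DecAFork it has the form of Volterra's first integral [6], and the resulting equation is the final-size relation of Kermack and McKendrick [7]. Our return-time lemma is of a standard kind, cf. [8], [9]. What is new is that the interacting RWs obey this conservation law, and that the estimator of [1] leads exactly to the set point once young RWs are not forked.

## II. System Model

*Graph:* We consider a regular graph on a set $\mathcal V$ of $n$ nodes, with $n\to\infty$. Let $P$ be the transition matrix of the simple RW. Let $R_v$ be the return time to node $v$ and $S_v(a)=\Pr(R_v>a)$ its survival function. Logarithms are natural. Put $L=\lceil\log^2n\rceil$, and call $\gamma_v=S_v(L)$ the escape probability of $v$.

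**Assumption 1.** For a constant $\lambda<1$, all eigenvalues of $P$ but one lie in $[-\lambda,\lambda]$. Moreover, $\sum_v|\gamma_v-\gamma|\le\log^5n$ for some $\gamma\in(0,1]$, which may depend on the graph.

The second condition is automatic on vertex-transitive graphs. Complete graphs satisfy the assumption with $\gamma\to1$. For fixed $d\ge3$, a random $d$-regular graph satisfies it with probability $1-o(1)$, with $\gamma\to(d-2)/(d-1)$ (see the appendix).

*Random Walks and Failures:* As in the analysis of [1], $Z_0$ independent stationary RWs have been running since time $-\infty$, and each node $v$ knows $S_v$. Just after time $0$, all but $K$ of the RWs fail. The survivors are chosen independently of the trajectories. The algorithm acts at steps $t\ge1$, and $Z_t$ is the number of RWs alive at the start of step $t$.

*Forking:* Under DecAFork, a node $v$ that holds RWs at time $t$ picks one of them, $k$. For definiteness it picks the oldest. It computes

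$$\hat\theta_v(t)=\frac12+\sum_{\ell\ne k}S_v\big(A_{v,\ell}(t)\big).\tag{1}$$

The sum runs over all RWs, alive or not, that visited $v$ before time $t$, and $A_{v,\ell}(t)$ is the time since the last such visit. If $\hat\theta_v(t)<\varepsilon$, the node forks $k$ with probability $p$. The copy receives a new identifier and moves independently from $v$.

*Terminating:* Under DecAFork+, the node also terminates $k$ with probability $p$ if $\hat\theta_v(t)>\varepsilon_2$.

## III. Main Results: DecAFork & MatureFork

We will see that a long-lived RW contributes about $\gamma/2$ to (1) on average. The threshold therefore corresponds to a set point $Z_*$, and the mean estimate reaches the threshold at about time $t_*$, where

$$Z_*=\frac{2\varepsilon}{\gamma},\qquad t_*=\frac n\gamma\log\frac{Z_0-K}{Z_*-K}.\qquad\text{We also put}\quad z=\frac{K+Z_*}{2}.\tag{2}$$

Let $C$ be a sufficiently large absolute constant, and fix $c\in(0,1)$. Set $q=p$ for DecAFork and $q=pK/Z_0$ for MatureFork. We work in the regime

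$$cZ_0\le Z_*\le Z_0-Z_0^{2/3},\qquad \log^Cn\le K\le(1-c)Z_*,\qquad p\le\frac1{Z_0},\qquad qn\ge\log^Cn.\tag{3}$$

The recovery takes place within $T=o(n)$ steps of $t_*$, where

$$\rho=\max\Big\{\frac1{\sqrt{Z_0}},\frac1{qn}\Big\},\qquad \eta=(\log n)^{-C/20},\qquad T=\Big\lceil\frac{\rho n}{\eta^2}\Big\rceil.\tag{4}$$

### A. DecAFork: The Overshoot Law

**Theorem 1.** *Let Assumption 1 and (3) hold, and fix $B>0$. Let $Z_\infty>Z_*$ be the solution of*

$$\frac{Z_\infty-K}{\log(Z_\infty/K)}=\frac{K+Z_*}{2}.\tag{5}$$

*With probability $1-o(1)$, DecAFork satisfies, uniformly in $t$,*

$$Z_t=\begin{cases}(1+o(1))\,K,&1\le t\le t_*-T,\\ (1+o(1))\,Z_\infty,&t_*+T\le t\le Bn.\end{cases}$$

Equation (5) does not involve $p$, and it gives $Z_\infty\ge\frac12Z_*\log(Z_*/K)$. Some values of its solution are:

| $K/Z_*$ | 0.5 | 0.1 | 0.01 | 0.001 |
|---|---|---|---|---|
| $Z_\infty/Z_*$ | 1.07 | 1.64 | 2.87 | 4.17 |

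No upper bound on the expected population after the recovery can therefore be improved below $(1-o(1))Z_\infty$. In particular, no bound $O(Z_0)$ holds uniformly over bursts. The only smaller values of $p$ are those below $\log^C(n)/n$. For these, $\mathbb E[Z_t]\le K(1+p)^t$ shows that even doubling the expected population takes $n/\mathrm{polylog}(n)$ steps.

Terminations do not lower the peak.

**Corollary 1.** *In the setting of Theorem 1, let $\varepsilon_2\ge(\frac12+c)Z_0$. With probability $1-o(1)$, DecAFork+ reaches $(1+o(1))Z_\infty$ RWs before its first termination.*

Some lower bound on $Z_0$ in terms of $n$ is needed in Theorem 1, because small targets behave much worse.

**Proposition 1.** *Let Assumption 1 hold, and let $\varepsilon\ge\frac12+cZ_0$ and $1\le K\le Z_0$. Then DecAFork satisfies $\mathbb E[Z_n]=\Omega\big(pn(c/2)^{Z_0}\big)$. For $p=1/Z_0$, this bound is linear in $n$ if $Z_0$ is fixed, and it is $n^{1-o(1)}$ if $Z_0=o(\log n)$.*

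### B. MatureFork: Recovery without Overshoot

> **MatureFork:** executed when node $v$ picks RW $k$ at time $t$
>
> 1. Compute $\hat\theta_v(t)$ by (1) and record the visiting RWs.
> 2. If $\hat\theta_v(t)<\varepsilon$ **and RW $k$ is at least $n$ steps old**, fork $k$ with probability $p$.

The added test uses only information that the node already has. The identifiers of [1] contain the time of forking, and $n=\sum_{a\ge0}S_v(a)$.

**Theorem 2.** *Let Assumption 1 and (3) hold with $q=pK/Z_0$. Then the conclusion of Theorem 1 holds for MatureFork with $Z_*$ in place of $Z_\infty$.*

For a direct comparison, take $p=1/Z_0$, $Z_0=\lfloor n^{1/3}\rfloor$ and $Z_*=Z_0-Z_0^{2/3}$. For every $K$ allowed by (3) we have $T=o(t_*)$, so both algorithms recover at time $(1+o(1))t_*$. MatureFork always returns to $(1+o(1))Z_0$ RWs. For $K=\lceil\log^Cn\rceil$, DecAFork ends with $(\frac12+o(1))Z_0\log Z_0$ RWs.

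### C. The Mechanism

The following heuristic guides the proof. At time $t_*$, the failed RWs still contribute $z-K$ to $\hat\theta_v/\gamma$, and this contribution decays at relative rate $\gamma/n$. The survivors contribute a steady amount, and each new RW adds $\gamma/n$ per step. All estimates thus fall by a common amount $x$, with

$$\dot x=\frac\gamma n(z-Z),\qquad \dot Z=\frac pn f(Z)N(x).$$

Here $N(x)$ counts the nodes below the threshold and $f(Z)$ counts the RWs that may be forked. Whatever the function $N$ is, the quantity

$$\int_K^Z\frac{z-\zeta}{f(\zeta)}\,d\zeta-\frac p\gamma\int_{-\infty}^xN$$

is conserved. Its second term vanishes before and after the recovery, so $p$ drops out. The choice $f(Z)=Z$ gives (5), and $f(Z)=K$ gives the final value $2z-K=Z_*$.

## IV. Analyzing the Recovery

We prove Theorems 1 and 2 together. We first approximate the return times (Lemma 1) and couple the system with independent RWs (Lemma 2). We then show that the estimates move together (Lemmas 3 and 4) and derive the conservation law (Lemmas 5 and 6). Lemmas 1, 2 and 5 are proved in the appendix.

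Constants may depend on $\lambda,c,B$, and $c_1$ denotes a positive constant that may change between occurrences. The notation $\tilde O$ hides powers of $\log n$ whose exponents *do not depend on $C$*. We take $C$ so large that every $\tilde O(\eta)$ below is $o(1)$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. We freely intersect polynomially many such events.

Since $t_*=O(n)$, we may assume $t_*+T\le Bn$. Put $M=\lceil Z_0\log^2n\rceil$ and $D=Z_0-K$. From (3) and (4),

$$K\ge\eta^{-20},\qquad \frac{Z_0}n\le\rho\le\eta^{10},\qquad Z_0\rho\ge\sqrt{Z_0}\ge\eta^{-10},\qquad D\ge z-K\ge c_1Z_0.\tag{6}$$

By the Chernoff bound, a sum $\Xi$ of independent $[0,1]$-valued variables satisfies w.o.p.

$$|\Xi-\mathbb E\Xi|\le\tilde O\big(\sqrt{\mathbb E\Xi}+1\big)\le\eta^3\,\mathbb E\Xi+\tilde O(\eta^{-3}).\tag{7}$$

### A. On the Return Times

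Let $h_v(a)$ be the probability that a stationary RW avoids $v$ at $a$ consecutive times.

**Lemma 1.** *Uniformly in $v$ and $a$, we have $\gamma_v\ge1-\lambda-o(1)$ and*

$$h_v(a)=e^{-\gamma_va/n}+O(L/n)\quad(a\ge0),\qquad S_v(a)=\gamma_ve^{-\gamma_va/n}+O(L/n)\quad(a\ge L).$$

Let $\sigma=\eta/\sqrt{Z_0}$. Call $v$ *good* if $|\gamma_v-\gamma|\le\sigma$. The other nodes form a set $\mathcal V_{\rm bad}$ of size $\tilde O(\sqrt{Z_0}/\eta)=o(n)$. For good $v$, Lemma 1 holds with $\gamma$ in place of $\gamma_v$ and with error $O(\sigma)$.

For a trajectory $\omega$, define $X_v(\omega;s,t)=e^{-\gamma(t-u)/n}$, where $u$ is the last time in $[s,t)$ with $\omega(u)=v$. Set $X_v(\omega;s,t)=0$ if there is no such time. For stationary $\omega$ and good $v$, the distribution function of $X_v(\omega;-\infty,t)$ is within $O(\sigma)$ of the uniform one on $[0,1]$. Discarding the values below $e^{-\gamma(t-s)/n}$ gives, for $s\le t$,

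$$\mathbb E[X_v(\omega;s,t)]=\varphi(t-s)+O(\sigma),\qquad \varphi(a)=\tfrac12\big(1-e^{-2\gamma a/n}\big).\tag{8}$$

### B. A Coupling with Independent Random Walks

We suppress all forks beyond a population of $M$, and we show later that this cap is not reached. Number the survivors $1,\dots,K$. Number the copies $K+1,K+2,\dots$ in order of birth, breaking ties by node. Let copy $j$ be born at node $u_j$ in step $b_j$.

Draw independent two-sided stationary trajectories $\omega_1,\dots,\omega_M,\omega'_1,\dots,\omega'_D$, and independent Bernoulli($p$) coins $\xi(v,t)$ for the forking decisions. The failed RWs follow the $\omega'_\ell$ until time $0$. Survivor $j$ follows $\omega_j$. Copy $j$ follows an RW bridge from $u_j$ to $\omega_j(b_j+L)$ and then follows $\omega_j$. We call it *newborn* during $[b_j,b_j+L)$.

The pair $(b_j,u_j)$ is determined by the coins, the failed RWs and RWs $1,\dots,j-1$, so it is independent of $\omega_j$. Also, $|P^L(u,v)-1/n|\le\lambda^L$. By induction on $j$, this construction is within total variation distance $n^{-\omega(1)}$ of the true capped process.

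For $k\le M$, an interval $I\subseteq[1,Bn]$ and a node set $U$, let $F(k,I,U)$ count the pairs $(v,t)\in U\times I$ with $\xi(v,t)=1$ and $v\in\{\omega_1(t),\dots,\omega_k(t)\}$.

**Lemma 2.** *The following hold w.o.p. up to time $Bn$.*

*(a) For fixed $k$ and $I$, and a set $U$ determined by the trajectories before $I$ begins,*

$$F(k,I,U)=(1+O(\eta^3))\frac{pk|I||U|}{n}+\tilde O(\eta^{-3}).$$

*(b) Newborn RWs are forked $\tilde O(1)$ times in total.*

*(c) Each node is visited by $\tilde O(\eta^{-3})$ newborn RWs.*

In particular, a single step produces $\tilde O(\eta^{-3})\le\eta^3K$ forks. Moreover, in the steps that begin with at most $k$ RWs, the total number of forks at bad nodes is

$$\tilde O\Big(\frac{k}{\eta\sqrt{Z_0}}+\eta^{-3}\Big).\tag{9}$$

### C. On the Motion of the Estimator

The contribution of the original RWs to $\hat\theta_v(t)/\gamma$ is approximated by

$$Y_v(t)=\sum_{j\le K}X_v(\omega_j;-\infty,t)+e^{-\gamma(t-1)/n}\sum_{\ell\le D}X_v(\omega'_\ell;-\infty,1).$$

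By (7) and (8), w.o.p. for all good $v$ and $1\le t\le Bn$, the two terms are within $\tilde O(\sqrt{Z_0})$ of $K/2$ and $(z-K)e^{-\gamma(t-t_*)/n}$, respectively. Hence

$$Y_v(t)-\frac{Z_*}2=(z-K)\big(e^{-\gamma(t-t_*)/n}-1\big)+\tilde O(\sqrt{Z_0}).\tag{10}$$

The forking condition reads $\hat\theta_v(t)/\gamma<Z_*/2$. The choice of the visitor changes (1) by at most $1$, and the estimates below hold for every choice.

**Lemma 3.** *W.o.p., for all good $v$ and $1\le t\le Bn$,*

$$\frac{\hat\theta_v(t)}\gamma=Y_v(t)+(1+O(\eta^3))\sum_{j>K:\,b_j<t}\varphi(t-b_j)+\tilde O(\eta\sqrt{Z_0}).$$

*Proof.* Set aside the RWs that visited $v$ while newborn or during $[t-L,t)$. There are $\tilde O(\eta^{-3})$ of them, by Lemma 2(c), (7) and $ML/n=\tilde O(1)$. Apply Lemma 1 to the others. This shows that $\hat\theta_v(t)/\gamma$ equals $Y_v(t)+\sum_{j>K}X_v(\omega_j;b_j+L,t)$, up to an error $O(M\sigma)+\tilde O(\eta^{-3})$.

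The birth times depend on the trajectories, but they are monotone in $j$. By (7) and (8), simultaneously for all index intervals $J$ and all $1\le s<t$,

$$\sum_{j\in J}X_v(\omega_j;s,t)=(1+O(\eta^3))|J|\varphi(t-s)+O(|J|\sigma)+\tilde O(\eta^{-3}).$$

For $b_j+L<t$, the values $\varphi(t-b_j-L)$ are monotone in $j$ and lie in $[c_1/n,1/2]$. Split these indices into $\tilde O(\eta^{-3})$ intervals, on each of which the values differ by a factor of at most $1+\eta^3$. Since $X_v$ is monotone in $s$, the sum over each interval lies between two sums of the displayed form.

The additive errors total $O(M\sigma)+\tilde O(\eta^{-6})=\tilde O(\eta\sqrt{Z_0})$. Removing the shift by $L$ costs $O(ML/n)$. ∎

Define

$$t_0=\Big\lfloor t_*-\frac{n}{\eta\sqrt{Z_0}}\Big\rfloor,\qquad t_1=t_0+T,\qquad g_v=Y_v(t_0)-\frac{Z_*}2.$$

We have $t_0\ge1$ because $t_*\ge nZ_0^{-1/3}$. Also $t_*-t_0=O(\eta T)$. By (10), for all good $v$,

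$$c_1\sqrt{Z_0}/\eta\le g_v\le O(\sqrt{Z_0}/\eta).\tag{11}$$

By (10) and Lemma 3, no good node forks up to time $t_0$. Applying (9) with $k=2K$ shows that the population stays below $2K$ until then, and that

$$Z_{t_0}-K\le\min\big\{\eta^3K,\ \tilde O(\sqrt{Z_0}/\eta)\big\}.\tag{12}$$

This proves the first case of both theorems.

**Lemma 4.** *W.o.p., for all good $v$ and $t_0\le t\le t_1$,*

$$\frac{\hat\theta_v(t)}\gamma-\frac{Z_*}2=g_v-x_t+\tilde O(\eta Z_0\rho),\qquad x_t=x_{t_0}+\frac\gamma n\sum_{s=t_0}^{t-1}(z-Z_s),$$

*where $x_{t_0}=-\sum_{j>K:\,b_j<t_0}\varphi(t_0-b_j)$.*

*Proof.* Recall that $T/n=O(\rho/\eta^2)$. We track the change of each term of Lemma 3 from time $t_0$.

The failed RWs contribute $z-K+O(\sqrt{Z_0}/\eta)$ to $Y_v(t_0)$, and this decays by the factor $e^{-\gamma(t-t_0)/n}$. The change is

$$-\frac\gamma n(z-K)(t-t_0)+O\big(\sqrt{Z_0}\,\rho/\eta^3+Z_0\rho^2/\eta^4\big).$$

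The survivors' changes are independent, bounded by $1$, and centered by stationarity. Each has variance $O(T/n)$: a visit to $v$ has probability at most $T/n$, and without a visit the change is at most $T/n$. By Bernstein's inequality, their sum is $\tilde O(\sqrt{Z_0\rho}/\eta)$.

By (12), the terms of the copies born before $t_0$ change by $\tilde O(\sqrt{Z_0}\,\rho/\eta^3)$ in total.

Each later copy contributes $\gamma(t-b_j)/n+O(T^2/n^2)$, and

$$\sum_{t_0\le b_j<t}(t-b_j)=\sum_{s=t_0}^{t-1}(Z_{s+1}-Z_{t_0})=\sum_{s=t_0}^{t-1}(Z_s-K)+O\big(M+T(Z_{t_0}-K)\big).$$

Finally, the factor $1+O(\eta^3)$ in Lemma 3 costs $O(\eta^3)(Z_{t_0}-K+MT/n)$. By (6), each of these errors is $\tilde O(\eta Z_0\rho)$. ∎

### D. The Conservation Law

Let $f(Z)=Z$ for DecAFork and $f(Z)=K$ for MatureFork. For MatureFork, write $Z_\infty=Z_*$. Define

$$\Phi(Z)=\int_K^Z\frac{z-\zeta}{f(\zeta)}\,d\zeta,\qquad H=\Phi(z).$$

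Explicitly, $\Phi(Z)$ is $z\log(Z/K)-(Z-K)$ for DecAFork and $(Z-K)(Z_*-Z)/(2K)$ for MatureFork. In both cases $\Phi$ is concave, has its maximum at $z$, and vanishes exactly at $K$ and $Z_\infty$. Since $z$ is the midpoint of $[K,Z_*]$ and $f$ is nondecreasing, $\Phi(Z_*)\ge0$, with strict inequality for DecAFork. Together with (3), this gives

$$Z_*\le Z_\infty=O(Z_0\log n),\qquad c_1Z_0\,p/q\le H\le\tilde O(Z_0\,p/q).\tag{13}$$

On the side of the nodes, define

$$U(x)=\{v\text{ good}:g_v<x\},\qquad N(x)=|U(x)|,\qquad W(x)=\frac p\gamma\sum_{v\text{ good}}(x-g_v)_+=\frac p\gamma\int_{-\infty}^xN.$$

There are at most $n+1$ distinct sets $U(x)$, all determined before time $t_0$. Lemma 2(a) thus applies to all of them on all subintervals of $[t_0,t_1]$.

Cut $[t_0,t_1)$ greedily into *pieces*. A piece that starts at $s$ ends at the first time $s'$ with $Z_{s'}>(1+\eta^3)Z_s$, or $s'-s\ge\eta^3T$, or $s'=t_1$. If the cap $M$ is reached, end the last piece at that time. There are $\tilde O(\eta^{-3})$ pieces, and each satisfies $Z_{s'}\le(1+2\eta^3)Z_s$.

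Redefine $x_t$ by freezing the population at the start of each piece, so that

$$x_{s'}-x_s=\frac\gamma n(z-Z_s)(s'-s).\tag{14}$$

This changes $x_t$ by $O(\eta^3MT/n)=\tilde O(\eta Z_0\rho)$, and the variation of $x_t$ within a piece obeys the same bound. By Lemma 4, there is therefore a deterministic $w=\tilde O(\eta Z_0\rho)$, $w\ge1$, with the following property. Throughout a piece, and for every $x$ between $x_s$ and $x_{s'}$, the set of good nodes below the threshold contains $U(x-w)$ and is contained in $U(x+w)$.

During a piece, the RWs that may be forked form an initial segment of the indices, of length between $f(Z_s)$ and $(1+\eta^3)f(Z_s)$. For MatureFork this follows from (12) and $T<n$. From time $s+L$ on, each RW $j\le Z_s$ follows $\omega_j$. Lemma 2(a),(b) now gives, for every such $x$,

$$\begin{aligned}Z_{s'}-Z_s&\ge(1-O(\eta^3))\,\frac pnf(Z_s)(s'-s)\,N(x-w)-\tilde O(\eta^{-3}),\\ Z_{s'}-Z_s&\le(1+O(\eta^3))\,\frac pnf(Z_s)(s'-s)\big(N(x+w)+|\mathcal V_{\rm bad}|\big)+\tilde O(\eta^{-3}).\end{aligned}\tag{15}$$

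The additive term also absorbs the first $L$ steps of the piece and any forks suppressed in its last step.

The next lemma shows that the shifts by $w$ are harmless.

**Lemma 5.** *With probability $1-o(1)$, we have $W(x+2w)\le W(x)+o(H)$ uniformly over all $x$ with $W(x)\le2H$.*

**Lemma 6.** *With probability $1-o(1)$, uniformly over the endpoints $t$ of all pieces,*

$$\Phi(Z_t)=W(x_t)+o(H)\qquad\text{and}\qquad W(x_t\pm w)=W(x_t)+o(H).$$

*Proof.* Multiply (15) by $|z-Z_s|/f(Z_s)$ and average over $x$ between $x_s$ and $x_{s'}$. By (14), the main terms on the right become

$$(1\mp O(\eta^3))\,\big|W(x_{s'}\mp w)-W(x_s\mp w)\big|.$$

On $[Z_s,Z_{s'}]$, the derivative $\Phi'$ varies by $O(\eta^3M/f(Z_s))$. The left side therefore becomes

$$\operatorname{sgn}(z-Z_s)\big(\Phi(Z_{s'})-\Phi(Z_s)\big)+O(\eta^3M)\frac{Z_{s'}-Z_s}{f(Z_s)},$$

where we take $\operatorname{sgn}(0)=-1$. Summed over all pieces, each of the three errors is $o(H)$:

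- The error just displayed totals $\tilde O(\eta^3Z_0p/q)$, because $\sum(Z_{s'}-Z_s)/f(Z_s)=\tilde O(p/q)$.
- The additive terms of (15) total $\tilde O(\eta^{-6}M/K)=o(Z_0)$.
- The bad nodes contribute $O(pM|\mathcal V_{\rm bad}|T/n)=o(Z_0)$.

Let $\tau$ be the first endpoint with $Z_\tau\ge z$, or the last endpoint if there is none. Then $x_t$ increases up to $\tau$ and does not increase afterwards. We have $W(x_{t_0}-w)=0$ by (11), and $\Phi(Z_{t_0})=o(H)$ by (12). Summing over the pieces before an endpoint $t\le\tau$ gives

$$(1-o(1))W(x_t-w)-o(H)\le\Phi(Z_t)\le(1+o(1))W(x_t+w)+o(H).$$

Since $\Phi\le H$, it follows that $W(x_\tau-w)\le2H$. As $x_t\le x_\tau$ at every endpoint, Lemma 5 yields the second claim. The display then yields the first claim for $t\le\tau$. For $t>\tau$, summing over the pieces between $\tau$ and $t$ gives

$$\Phi(Z_\tau)-\Phi(Z_t)=W(x_\tau)-W(x_t)+o(H),$$

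which completes the proof. ∎

### E. The Final Number of Random Walks

*Proof of Theorems 1 and 2.* By concavity,

$$|\Phi(Z)|\ge H\,\frac{|Z-Z_\infty|}{Z_\infty-z}\qquad\text{for }Z\ge z.\tag{16}$$

Lemma 6 gives $\Phi(Z_t)\ge-o(H)$, so $Z_t\le(1+o(1))Z_\infty<M$ at every endpoint. The cap is thus not reached by time $t_1$, and $Z_{t_1}\le(1+o(1))Z_\infty$.

*The jump is completed early in the window.* We have $W(x)\ge\frac{pn}2(x-\max_{v\text{ good}}g_v)$, and $W(x_t)\le2H$ at every endpoint. By (11)–(13), there is therefore a number $\Gamma=\tilde O(Z_0\rho/\eta)$ such that $x_{t_0}\ge-\Gamma$ and $x_t\le\Gamma$ at every endpoint. Note that $n\Gamma/Z_0=\tilde O(\eta T)$.

The pieces with $Z_s<z-(z-K)/2$ come first. In them $x_t$ rises by at least $c_1Z_0/n$ per step, so their total length is $\tilde O(\eta T)$.

Next come the pieces with $|Z_s-z|\le(z-K)/2$. In them $\Phi(Z_s)\ge H/2$, by concavity and $Z_\infty\ge Z_*$. Lemma 6 gives $W(x_s-w)\ge H/3$. All good nodes have $g_v>0$, so $W(x)\le\frac p\gamma xN(x)$, and hence $pN(x_s-w)\ge c_1H/\Gamma$. Also $f(Z_s)H\ge c_1Z_0^2$ for both algorithms. By (15), such a piece produces at least

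$$c_1(s'-s)\frac{Z_0^2}{n\Gamma}-\tilde O(\eta^{-3})$$

forks. There are at most $M$ forks, so these pieces also have total length $\tilde O(\eta T)$.

In all remaining pieces, $x_t$ falls by at least $c_1Z_0/n$ per step. Some endpoint $t_2\le t_0+\tilde O(\eta T)$ therefore has $Z_{t_2}>z$ and $x_{t_2}\le0$. There $W(x_{t_2})=0$, so Lemma 6 and (16) give $Z_{t_2}=(1+o(1))Z_\infty$.

*There is no second jump.* Let $t_1\le t\le Bn$ and $u=\gamma(t-t_*)/n$, so that $c_1T/n\le u\le B$. We have $t-t_2=(1+o(1))(t-t_*)$ and $Z_{t_2}-K\ge(2-o(1))(z-K)$. Keep only the copies born before $t_2$ in Lemma 3, and use (10). For every good $v$,

$$\begin{aligned}\frac{\hat\theta_v(t)}\gamma-\frac{Z_*}2&\ge(z-K)\big[(1-o(1))(1-e^{-2u})-(1-e^{-u})\big]-\tilde O(\sqrt{Z_0})\\&=(z-K)(1-e^{-u})(e^{-u}-o(1))-\tilde O(\sqrt{Z_0}).\end{aligned}$$

This is positive, because $Z_0T/n\ge\sqrt{Z_0}/\eta^2$. So only bad nodes fork during $[t_1,Bn]$, and by (9) they add $o(Z_0)$ RWs. In particular, the cap is not reached by time $Bn$. Since $t_1\le t_*+T$, both theorems follow. ∎

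## V. Terminations and Small Targets

*Proof of Corollary 1.* It suffices to show that under DecAFork, w.o.p., no estimate exceeds $\varepsilon_2$ up to time $t_1$. The two algorithms then coincide until $t_1$.

Fix any node $v$, good or bad. By Lemma 1, a stationary RW contributes at most $\gamma_v/2+o(1)\le\frac12+o(1)$ to (1) in expectation, and a failed RW contributes no more. By (7), the original RWs contribute at most $(\frac12+o(1))Z_0$.

A copy that has visited $v$ by time $t_1$ was born before $t_0$, or visited $v$ while newborn, or has a trajectory $\omega_j$ that visits $v$ during $[t_0,t_1]$. By (12), Lemma 2(c) and (7), there are at most $\eta^3K+\tilde O(\eta^{-3}+MT/n)=o(Z_0)$ such copies. Hence $\hat\theta_v(t)\le(\frac12+o(1))Z_0<\varepsilon_2$. ∎

*Proof of Proposition 1.* Fix $v$ and let $a=\lceil\frac n{\gamma_v}\log\frac3{2c}\rceil$. For large $n$, Lemma 1 gives $S_v(a)<c$ and $h_v(a)\ge c/2$. With probability at least $(c/2)^{Z_0}$, no RW visits $v$ during $(-a,0]$.

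On this event, the estimate at the first later visit to $v$ is below $\frac12+cZ_0\le\varepsilon$, whatever has happened elsewhere. The node then forks with probability $p$. Given the past up to time $0$, survivor $1$ visits $v$ during $[1,n)$ with probability at least $1-e^{-\gamma_v}-o(1)\ge c_1$. Summing over $v$ proves the claim. ∎

## VI. Conclusion

On the expanders considered here, the population after a recovery by DecAFork is fixed by a conservation law. It exceeds the set point by a factor that grows logarithmically with the severity of the burst. Throughout the regime (3), neither a smaller forking probability nor the terminations of DecAFork+ reduce the peak. The cause is that copies are forked again before the nodes have counted them. MatureFork prevents this and lands on the set point.

The results are asymptotic and concern a single burst with known survival functions. We did not optimize $C$, and we make no numerical prediction for instances as small as those simulated in [1]. It remains to treat fewer than $\log^Cn$ survivors, slowly mixing graphs, and the behavior of DecAFork+ after the jump.

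## Appendix

*Proof of Lemma 1.* We have $|P^t(u,v)-1/n|\le\lambda^t$. Decomposing by the last visit to $v$ in $[0,2L]$ gives

$$1=\sum_{t=0}^{2L}P^t(v,v)\,S_v(2L-t)\le\frac{\gamma_v}{1-\lambda}+O(L/n),$$

which is the first claim.

Let $a\ge L$. In the event $\{R_v>a\}$, dropping the constraints at the times in $(L,2L)$ changes the probability by $O(L/n)$. Given the first $L$ steps, the trajectory from time $2L$ on is stationary up to an error $n^{-\omega(1)}$. Changing $a$ by at most $2L$ changes $h_v(a)$ by $O(L/n)$. Therefore

$$S_v(a)=\gamma_vh_v(a)+O(L/n).$$

By stationarity, $h_v(a)-h_v(a+1)=S_v(a)/n$. So $h_v(a+1)=(1-\gamma_v/n)h_v(a)+O(L/n^2)$ for $a\ge L$, while $h_v(a)=1-O(L/n)$ for $a\le L$. Solving this recursion, with $\gamma_v\ge c_1$, gives both estimates. ∎

*Proof of Lemma 2.* (a) We use three facts from [10]. The occupancy numbers of independently thrown balls are negatively associated. This property is preserved under independent unions and under increasing functions of disjoint sets of variables. It also implies the Chernoff bound (7).

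A single step thus contributes $\tilde O(1)$ to $F(M,I,\mathcal V)$, since $pM=\tilde O(1)$. We may therefore discard the first $L$ steps of $I$. Condition on the trajectories before $I$, and split the remaining times into residue classes modulo $L$.

Within a class, the positions $\omega_j(t)$ are independent and uniform, up to total variation distance $n^{-\omega(1)}$. Under that law, the indicators counted by $F$ are negatively associated, each with mean

$$p\big(1-(1-1/n)^k\big)=(1+O(M/n))\,pk/n.$$

Apply (7) in each class and sum, using $M/n\le\eta^3$.

(b) We argue in the true capped process. Newborn RWs arrive at no more than $LM$ pairs $(v,t)$. The coin $\xi(v,t)$ is independent of the past and of the arrivals at time $t$. The number of these forks is thus dominated by a binomial variable of mean $pLM=\tilde O(1)$.

(c) By (a) with $U=\{u\}$ and by (b), each node $u$ is the birthplace of $\tilde O(\eta^{-3})$ copies. Given the coins and the earlier RWs, copy $j$ visits $v$ while newborn with probability at most $\pi_j=\sum_{s<L}P^s(u_j,v)$. The columns of $P^s$ sum to $1$, so $\sum_j\pi_j=\tilde O(\eta^{-3})$.

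Let $\chi_j$ indicate such a visit. Then $\exp\sum_{j\le k}(\chi_j-2\pi_j)$ is a supermartingale in $k$. Markov's inequality gives $\sum_j\chi_j\le2\sum_j\pi_j+\log^2n$ w.o.p. ∎

*Proof of Lemma 5.* The slope of $W$ is at most $pn/\gamma$. If $\rho=1/(qn)$, then $pnw=\tilde O(\eta Z_0p/q)=o(H)$, and we are done. So assume $\rho=Z_0^{-1/2}$, which gives $w=\tilde O(\eta\sqrt{Z_0})$.

The function $\bar W(x)=\mathbb E[W(x)]$ is continuous and nondecreasing, and it ranges from $0$ to $\infty$. Since $g_v\le Z_0$ and $H/(pn)=o(Z_0)$, the condition $\bar W(x)\le4H$ forces $x\le2Z_0$. For such $x$, the variable $W(x)$ is polynomially bounded, so events of probability $n^{-\omega(1)}$ have a negligible effect on its moments.

*Step 1: the mean varies slowly.* Fix a good $v$. The quantile function $Q$ of $X_v(\omega'_1;-\infty,1)$ satisfies $\sup_{0<u<1}|Q(u)-u|=o(1)$. The sum over the failed RWs has the law of

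$$\sum_{\ell\le D}Q\Big(\frac{\mathbf 1\{\ell\le J\}+\upsilon_\ell}{2}\Big),$$

where $J\sim\mathrm{Bin}(D,\frac12)$, the $\upsilon_\ell$ are uniform on $[0,1]$, and all are independent. Since $e^{-\gamma t_0/n}\ge c_1$, lowering $J$ by a suitable integer $r=O(w)$ lowers $g_v$ by at least $2w$.

For $|i-D/2|\le\sqrt D\log n$,

$$\frac{\Pr(J=i)}{\Pr(J=i-r)}=\exp O\Big(\frac{r(\sqrt D\log n+r)}D\Big)=1+\tilde O(\eta).$$

The other values of $J$ have total probability $n^{-\omega(1)}$. Comparing the term $J=i$ of $\mathbb E(x+2w-g_v)_+$ with the term $J=i-r$ of $\mathbb E(x-g_v)_+$, and summing over $i$ and $v$, gives

$$\bar W(x+2w)\le(1+o(1))\bar W(x)+o(1)\qquad(x\le2Z_0).\tag{17}$$

*Step 2: the variance is small.* Each term of $Y_v(t_0)$ is a decreasing $[0,1]$-valued function of the first time at which a time-reversed stationary trajectory visits $v$. Truncate each of the $Z_0$ reversed trajectories after $n^2$ blocks of $L$ steps. By then it has visited every node w.o.p. Replace the block endpoints by independent uniform nodes, and fill each block with a bridge generated from an independent seed. This changes the law by $n^{-\omega(1)}$.

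Now $W=W(x)$ is a function of independent pairs, each consisting of a block's starting node and its seed. Let $W^{(i)}$ be its value after resampling pair $i$. Resampling alters at most $2L$ consecutive positions of one trajectory. It can lower $g_v$ only if the first visit of that trajectory to $v$ was among these positions, and then by at most $1$.

Let $\nu_i$ count the nodes of $U(x+1)$ whose first visit is among these positions. Then

$$(W^{(i)}-W)_+\le\frac p\gamma\nu_i,\qquad \nu_i\le2L,\qquad \sum_i\nu_i\le2Z_0N(x+1).$$

The Efron–Stein inequality states that $\operatorname{Var}W\le\sum_i\mathbb E[(W^{(i)}-W)_+^2]$ [11, Theorem 3.1]. We also have $\frac p\gamma N(x+1)\le W(x+2)$. Using $pZ_0\le1$ and (17), we obtain, whenever $\bar W(x)\le4H$,

$$\operatorname{Var}W(x)\le O(pZ_0L)\,\bar W(x+2)+o(1)=O(LH)=o(H^2).$$

*Step 3: uniformity.* For a fixed integer $m$, apply Chebyshev's inequality at points where $\bar W$ equals $H/m,2H/m,\dots,4H$. Both $W$ and $\bar W$ are monotone and nonnegative, and $m$ is arbitrary. Hence, with probability $1-o(1)$, $|W-\bar W|=o(H)$ uniformly on $\{\bar W\le4H\}$.

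On this event, $W(x)\le2H$ implies $\bar W(x)\le3H$, and so $\bar W(x+2w)\le4H$ by (17). The claim now follows from (17). ∎

*Assumption 1 for random regular graphs.* With probability $1-o(1)$, the nontrivial eigenvalues of $P$ have absolute value at most $2\sqrt{d-1}/d+o(1)$ [12]. Let $\gamma$ be the probability that the RW on the infinite $d$-regular tree does not return within $L$ steps, so that $\gamma\to(d-2)/(d-1)$.

Lift the RW from $v$ to this tree. Then $|\gamma_v-\gamma|$ is at most the probability that the edges used in the first $L$ steps contain a cycle. Expose the configuration model along the RW. Each newly paired edge closes a cycle with probability $O(L/n)$, so $\mathbb E\sum_v|\gamma_v-\gamma|=O(L^2)$. The model is simple with probability bounded away from zero, and Markov's inequality finishes the proof. ∎
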